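# Near-optimal improvements of the Benjamini–Yekutieli procedure via randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Ramdas used one uniform random variable to enlarge the discovery sets of the e-Benjamini–Hochberg and Benjamini–Yekutieli (BY) procedures. We give an explicit procedure that contains their discovery sets, and those of the recently found optimal stochastic rounding, while controlling the false discovery rate under arbitrary dependence. We then compare it with all valid symmetric procedures that contain BY. After the $K$ p-values are divided by $(2+o(1))\log\log K$, it makes at least as many expected discoveries as any such procedure makes on the original p-values, at every input. This factor is optimal, including the constant 2. The earlier randomized improvements, and all deterministic ones, need a factor of order $\log K$. In a two-groups model where the power of the earlier randomized procedures tends to zero, the new procedure has nonvanishing power for strong signals.

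## 1 Introduction

Consider $K\ge2$ hypotheses, with the true nulls indexed by an unknown set $\mathcal N\subseteq[K]$. For $R,S\subseteq[K]$, write $\mathrm{FDP}_S(R)=|R\cap S|/(|R|\vee1)$. A procedure with discovery set $\mathcal D$ has false discovery rate
$$\mathrm{FDR}=\mathbb E[\mathrm{FDP}_{\mathcal N}(\mathcal D)].$$
Fix a level $\alpha\in(0,1)$. A procedure based on p-values is *valid* if $\mathrm{FDR}\le\alpha$ for every $\mathcal N$ and every joint distribution whose null p-values are superuniform.

Put
$$\ell=\ell_K=\sum_{r=1}^K\frac1r,\qquad a=\frac{\alpha}{K\ell}.$$
The BY procedure (Benjamini and Yekutieli, 2001) rejects the $k$ smallest p-values, where $k$ is the largest index with $P_{(k)}\le ka$. It is valid, but its thresholds are $\ell\approx\log K$ times smaller than those of the BH procedure (Benjamini and Hochberg, 1995).

An *e-value* is a nonnegative statistic with null expectation at most one. Given e-values $X_1,\dots,X_K$ and an independent uniform variable $U$ on $(0,1]$, the *U-eBH procedure* of Xu and Ramdas (2023) rejects the largest set $C$ such that
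$$\alpha X_i/K\ge U/|C|\quad\text{for all }i\in C.$$
Setting $U=1$ gives the e-BH procedure of Wang and Ramdas (2022). The *U-BY procedure* is U-eBH applied to the calibrated e-values $X_i=(K/\alpha)h(P_i)$ of Xu, Wang and Ramdas (2024), where
$$h(t)=\frac{\mathbf 1\{t\le\alpha/\ell\}}{\lceil t/a\rceil\vee1},\qquad\int_0^1h=\frac\alpha K .$$
The main theorems of Xu and Ramdas say that U-eBH and U-BY control the FDR under arbitrary dependence and contain e-BH and BY, respectively. We ask how much further BY can be enlarged, and how much of the gain requires randomization.

**A note on the benchmark.** Let $\mathfrak B$ be the class of possibly randomized procedures that are valid, contain the BY set almost surely at every input $p\in[0,1]^K$, and are *symmetric*. Symmetry means that relabeling the p-values relabels the discovery set, in distribution. At a fixed input, expectations refer to the external randomness. Define
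$$M(p)=\sup_{\mathcal D'\in\mathfrak B}\mathbb E|\mathcal D'(p)|,\qquad
\Lambda(\mathcal D)=\inf\big\{\lambda\ge1:\ \mathbb E|\mathcal D(p/\lambda)|\ge M(p)\text{ for all }p\big\}.$$
The envelope $M$ is what an oracle obtains by choosing the improvement of BY after seeing $p$. We call $\Lambda$ the *penalty*. It is measured on the scale on which BY loses a factor $\ell$ to BH, but the comparison is with $M$, not with BH. Every procedure containing BY has $\Lambda\le\ell/\alpha$, since BY rejects everything at $\alpha p/\ell$.

All asymptotic statements are for $K\to\infty$ with $\alpha$ fixed.

### 1.1 Summary of contributions

Call a nonincreasing function $\varphi:[0,1]\to[0,\infty)$ with $\int_0^1\varphi\le1$ a *calibrator*. Our randomized anchored BY procedure, *UA-BY*, rejects nothing if $U>\sum_ih(P_i)$. Otherwise it rejects the $k$ smallest p-values, where $k\in[K]$ is the largest maximizer of
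$$\frac1k\Big(U-\sum_{i>k}h(P_{(i)})\Big)-\frac{\alpha}{K(K-1)}\sum_{i>k}\varphi(P_{(i)}).\tag{UA-BY}$$
It is computed with a single sort.

1. **A uniform improvement of U-eBH and U-BY.** UA-BY is valid and contains U-BY for every $U$. Its e-value version uses a second, arbitrarily dependent set of e-values without splitting the level (Theorems 1 and 2).

2. **The optimal penalty.** We prove that
$$\inf_{\mathcal D\in\mathfrak B}\Lambda(\mathcal D)=(2+o(1))\log\log K,$$
and that UA-BY attains this. U-BY, its recent refinements, and every deterministic member of $\mathfrak B$ have penalty of order $\log K$ (Theorem 3).

3. **Near-optimal power.** Suppose that a fixed fraction of the p-values have distribution function $t^\gamma$. U-BY and its refinements have power $O(\ell^{-\gamma})$. For $\gamma<1/2$, the power of UA-BY stays bounded away from zero. For $1/2<\gamma<1$, the best power in $\mathfrak B$ is $\ell^{-(2-1/\gamma)+o(1)}$. UA-BY attains this exponent, and no deterministic member of $\mathfrak B$ does (Theorem 4).

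Sections 2 and 3 construct the procedures. Section 4 bounds every member of $\mathfrak B$. Sections 5 and 6 give the optimality results. Longer proofs are in Appendix A.

### 1.2 Related work

Bose and Bartroff (2026) and Bai and Ramdas (2026) solved the optimal rounding problem posed by Xu and Ramdas. Their rule, called RU-eBH in the latter paper, contains U-eBH and rejects
$$\Big\{i:\ \frac\alpha K\sum_j\min(X_i,X_j)\ge U\Big\}.\tag{1}$$
Xu et al. (2025) introduced the closed e-BH and closed BY procedures, together with stochastically rounded versions. Bai and Ramdas also give RC-eBH, which maximizes the expected number of discoveries under the constraints of closed e-BH. These optimality results hold relative to a fixed family of e-values. Ours allow the competitor any valid symmetric use of the p-values that retains the BY discoveries.

The closest construction is the anchoring method of Ramdas (2026). If $S$ is the null set, BY uses only $\alpha|S|/K$ of the level, and Anchored-BY spends the rest on an auxiliary e-value. We take this idea from that paper. Solari and Goeman (2017) exploited the same slack earlier. Anchored-BY is deterministic and rejects nothing when BY rejects nothing, and Ramdas makes no claim of optimality for it.

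Reshaped and two-stage procedures (Blanchard and Roquain, 2008, 2009) can beat BY at some inputs, but need not contain it. Sun and Wang (2026) study admissibility of procedures based on e-values.

Our proofs use classical arguments for submodular functions (Edmonds, 1970; Fujishige, 1980) and perturb a least favorable distribution of the kind constructed by Guo and Rao (2008).

## 2 Improving U-eBH with a second set of e-values

For a vector $v$, write $v(S)=\sum_{i\in S}v_i$. At a fixed input, the *share* of hypothesis $i$ in a random set $\mathcal D$ is
$$w_i=\mathbb E\Big[\frac{\mathbf 1\{i\in\mathcal D\}}{|\mathcal D|\vee1}\Big].$$
Thus $w(S)=\mathbb E[\mathrm{FDP}_S(\mathcal D)]$ and $w([K])\le1$. Like Bose and Bartroff (2026) and Bai and Ramdas (2026), we control the FDR by bounding shares.

Let $X_i$ and $Y_i$ be finite e-values for hypothesis $i$, and let $U$ be independent of all of them. Set
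$$x_i=\frac{\alpha X_i}K,\qquad y_i=\frac{\alpha Y_i}{K(K-1)},\qquad F(S)=x(S)+|S^c|\,y(S).$$
The *UA-eBH procedure* rejects nothing if $U>x([K])$. Otherwise it rejects the largest nonempty set $R$ that maximizes
$$\Psi(R)=\frac{U-F(R^c)}{|R|}=\frac{U-x(R^c)}{|R|}-y(R^c).$$
The proof of Lemma 1 shows that the maximizers are closed under unions, so this set is well defined.

**Theorem 1.** *Under arbitrary dependence among $X_1,\dots,X_K,Y_1,\dots,Y_K$, the UA-eBH discovery set $\mathcal D$ has the following properties.*

*(a) $\mathrm{FDR}\le\alpha$.*

*(b) $\mathcal D$ contains the set (1), and hence the U-eBH set for $X$ at level $\alpha$.*

*(c) If $\mathcal D\neq\emptyset$, then $\mathcal D$ contains every set $C$ with $y_i\ge U/(|\mathcal D||C|)$ for all $i\in C$. That is, it contains the U-eBH set for $Y$ at level $\alpha|\mathcal D|/(K-1)$.*

By (c), each discovery raises the level at which $Y$ is tested, which can lead to further discoveries. To analyze the procedure, define
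$$F_m=\min_{|S|=K-m}F(S),\qquad g(\tau)=\min_{0\le m\le K}(F_m+\tau m)\quad(\tau\ge0).$$

**Lemma 1.** *At every input, the shares of UA-eBH satisfy $w(S)\le F(S)$ for all $S$. Moreover,*
$$\sum_iw_i\wedge\tau=g(\tau)\wedge1\quad(\tau\ge0),\qquad \mathbb E|\mathcal D|=\sum_{i,j}w_i\wedge w_j .$$

*Proof.* The function $|S^c|y(S)=\sum_{i\in S,\,j\notin S}y_i$ is the cut function of a weighted directed graph, so $F$ is submodular. Let $\Gamma_\tau(R)=F(R^c)+\tau|R|$, so that $g(\tau)=\min_R\Gamma_\tau(R)$. For $\tau\le\tau'$, submodularity gives
$$\Gamma_\tau(R)+\Gamma_{\tau'}(R')\ge\Gamma_\tau(R\cup R')+\Gamma_{\tau'}(R\cap R')+(\tau'-\tau)|R'\setminus R|.$$
Hence the minimizers of $\Gamma_\tau$ are closed under unions, and the largest one, $R_\tau$, is nonincreasing in $\tau$.

The function $g$ is concave and piecewise linear. It rises from $g(0)=0$ to its maximum $F_0=x([K])$, with $g'(\tau)=|R_\tau|$ outside a finite set. For $0\le u\le F_0$, let $\tau(u)=\min\{\tau:g(\tau)\ge u\}$. If $0<U\le F_0$, then $\tau(U)=\max_{R\ne\emptyset}\Psi(R)$, and the maximizers of $\Psi$ are the nonempty minimizers of $\Gamma_{\tau(U)}$. So $\mathcal D=R_{\tau(U)}$.

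Let $v_i=\int_0^\infty\mathbf 1\{i\in R_\tau\}\,d\tau$ and $\tau^*=\tau(1\wedge F_0)$. Substituting $u=g(\tau)$ gives
$$w_i=\int_0^{\tau^*}\mathbf 1\{i\in R_\tau\}\,d\tau=v_i\wedge\tau^*,\qquad
\mathbb E|\mathcal D|=\int_0^{\tau^*}|R_\tau|^2\,d\tau=\sum_{i,j}w_i\wedge w_j.$$
Also $\sum_iw_i\wedge\tau=g(\tau\wedge\tau^*)=g(\tau)\wedge1$.

It remains to show $v(S)\le F(S)$. Choose $0=\tau_0<\dots<\tau_J<\tau_{J+1}=\infty$ and $A_1\subseteq\dots\subseteq A_{J+1}=[K]$ such that $R_\tau=A_j^c$ on $(\tau_{j-1},\tau_j)$. Then $v_i=0$ on $A_1$ and $v_i=\tau_j$ on $A_{j+1}\setminus A_j$. For $j\le J$, let $B_j=S\cap(A_{j+1}\setminus A_j)$. By continuity, $A_j^c$ minimizes $\Gamma_{\tau_j}$. Using this and then submodularity,
$$\tau_j|B_j|\le F(A_j\cup B_j)-F(A_j)\le F(S\cap A_{j+1})-F(S\cap A_j).$$
Summing over $j$ gives $v(S)\le F(S)-F(S\cap A_1)\le F(S)$. ∎

*Proof of Theorem 1.* (a) Let $s=|\mathcal N|$ and $m=K-s$. Since $ms\le m(K-1)$, Lemma 1 gives
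$$\mathrm{FDR}\le\mathbb E F(\mathcal N)\le\frac{\alpha s}K+\frac{\alpha ms}{K(K-1)}\le\alpha .$$

(b) If $U>x([K])$, the set (1) is empty. Otherwise put $r=|\mathcal D|$ and $\sigma=(U-x(\mathcal D^c))/r$. For $i\notin\mathcal D$,
$$0>\Psi(\mathcal D\cup\{i\})-\Psi(\mathcal D)=\frac{x_i-\sigma}{r+1}+y_i,$$
so $x_i<\sigma$. Therefore $\sum_jx_i\wedge x_j<r\sigma+x(\mathcal D^c)=U$, and $i$ is not in (1). The U-eBH set $C$ lies in (1), because $x_j\ge U/|C|$ for all $j\in C$.

(c) Let $r'=|\mathcal D\cup C|$. Since $\sigma\le U/r$ and $|C|\le r'$,
$$\Psi(\mathcal D\cup C)-\Psi(\mathcal D)\ge(r'-r)\Big(\frac U{r|C|}-\frac\sigma{r'}\Big)\ge0 .$$
As $\mathcal D$ is the largest maximizer, $C\subseteq\mathcal D$. ∎

The next lemma reduces a comparison with any other procedure to $K$ inequalities.

**Lemma 2.** *Let $\mathcal D'$ be a random set with shares $w'$, and let $T_m$ be the sum of its $K-m$ smallest shares. If $T_m\le F_m$ for $0\le m<K$, then $\mathbb E|\mathcal D'|\le\mathbb E|\mathcal D|$.*

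*Proof.* We have $T_K=F_K=0$. For every $\tau\ge0$,
$$\sum_iw_i'\wedge\tau=\min_m(T_m+\tau m)\le g(\tau)\wedge1=\sum_iw_i\wedge\tau .$$
We apply this twice, after a first step taken from Bose and Bartroff (2026):
$$\mathbb E|\mathcal D'|=\sum_{i,j}\mathbb E\frac{\mathbf 1\{i,j\in\mathcal D'\}}{|\mathcal D'|\vee1}\le\sum_{i,j}w_i'\wedge w_j'\le\sum_{i,j}w_i\wedge w_j'\le\sum_{i,j}w_i\wedge w_j=\mathbb E|\mathcal D|.\qquad∎$$

## 3 Improving U-BY

Take $X_i=(K/\alpha)h(P_i)$ and $Y_i=\varphi(P_i)$ for a calibrator $\varphi$. Both are nonincreasing in $P_i$. So among sets of size $k$, the $k$ smallest p-values maximize $\Psi$, and UA-eBH becomes the UA-BY procedure of Section 1.1. In this case
$$F_m=\sum_{i>m}\Big(h(p_{(i)})+\frac{\alpha m\,\varphi(p_{(i)})}{K(K-1)}\Big).\tag{2}$$

**Theorem 2.** *For every calibrator, UA-BY belongs to $\mathfrak B$ and contains U-BY for every $p$ and $U$. If $\varphi>0$, the containment is strict with positive probability at $p$ if and only if*
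$$\min_ip_i\le\alpha/\ell<\max_ip_i.\tag{3}$$
*Where (3) fails, every member of $\mathfrak B$ equals BY almost surely.*

Thus UA-BY strictly improves U-BY at every input where BY can be improved at all.

*Proof.* Validity and containment follow from Theorem 1. Symmetry follows from uniqueness of the largest maximizer.

Under (3), $F_0>0$. By Theorem 1(c), everything is rejected when $U\le F_0\wedge K\min_iy_i$, whereas U-BY never rejects a p-value above $\alpha/\ell$. If $\max_ip_i\le\alpha/\ell$, then BY already rejects everything. If $\min_ip_i>\alpha/\ell$, then no member of $\mathfrak B$ rejects anything, by Corollary 1(b) below. ∎

For the optimality results we use a specific calibrator. Put
$$t_0=\frac{\alpha}{\ell^2},\qquad L=1+\log\frac1{t_0}=(2+o(1))\log\log K,\qquad\psi(t)=\frac2{t(2-\log t)^2}.$$
The function $\psi$ is nonincreasing on $(0,1]$ and integrates to one. For $\eta\in(0,1)$, define
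$$\varphi_\eta(t)=\frac{1-\eta}{L\,(t\vee t_0)}+\eta\,\psi(t\vee a).$$

## 4 The budget available to any improvement of BY

A procedure that contains BY has already committed almost $\alpha|\mathcal N|/K$ of its level. The following lemma bounds what it can do with the rest. Write $w(S;p)$ for the total share of $S$ at input $p$, and let $C_\alpha=(1+\alpha)/(1-\alpha)$.

**Lemma 3 (Budget lemma).** *Let $\mathcal D\in\mathfrak B$, and let $S\subseteq[K]$ have size $s=K-m\ge1$. Let $\mu$ be a measure on $[0,1]^K$ of mass at most $1-\alpha$. Suppose that a measurable $\rho:[0,1]\to[0,1]$ satisfies $\mu\{p:p_i\le t\}\le\int_0^t\rho$ for all $i\in S$ and $t<1$. Then*
$$\int w(S;p)\,\mu(dp)\le\frac{\alpha m}K\Big(1+\frac{C_\alpha}\ell\Big)+s\int_0^1\rho h .$$

*Proof.* For $r\in[K]$, a vector has *type $r$* if $r$ coordinates equal $ra$ and the others equal 1. BY rejects the $r$ small coordinates, so the shares of $\mathcal D$ sum to one. By symmetry, the coordinates equal to 1 have a common share $u_r$, and we set $u_K=0$. The small coordinates have a common share that is at least $u_r$. Hence $u_r\le1/K$.

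Let $\nu_r$ be the law of a type $r$ vector whose small coordinates within $S$ form a uniformly random subset of size $r\wedge s$. Under $\nu_r$,
$$w(S;p)=\frac{r\wedge s}r\big(1-(m\wedge(K-r))u_r\big)\ge\frac{r\wedge s}r(1-mu_r).$$
Let $\rho_r$ be the average of $\rho$ over $((r-1)a,ra]$, and consider the measure
$$\mu+\sum_{r=1}^K\frac{as(1-\rho_r)}{r\wedge s}\,\nu_r .$$
The sum over $r$ has mass at most $a(s\ell_s+m)\le\alpha$. We obtain a probability measure by placing the remaining mass at $(1,\dots,1)$.

Each coordinate in $S$ receives mass $a(1-\rho_r)$ at $ra$ from the $r$th term. Its distribution function at $t<1$ is therefore at most $\int_0^t\rho+\int_0^t(1-\rho)=t$. Validity with null set $S$ gives
$$\alpha\ge\int w(S;p)\,\mu(dp)+\sum_r\frac{as}r(1-\rho_r-mu_r).$$
Since $\sum_ra/r=\alpha/K$ and $\sum_ra\rho_r/r=\int\rho h$, we get
$$\int w(S;p)\,\mu(dp)\le\frac{\alpha m}K+s\int\rho h+asm\sum_r\frac{u_r}r.\tag{4}$$

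The bound $u_r\le1/K$ shows that the last term is at most $\alpha m/K$. To sharpen it, fix a vector of type $r<K$. Apply (4) with $S$ its set of ones, $\mu$ a point mass of size $1-\alpha$ at this vector, and $\rho=0$. This gives $(1-\alpha)(K-r)u_r\le2\alpha r/K$. Consequently
$$Ku_r=ru_r+(K-r)u_r\le C_\alpha r/K .$$
So the last term of (4) is at most $C_\alpha am=C_\alpha\alpha m/(K\ell)$. ∎

We will often use the elementary bounds
$$h(t)\le a/t\quad(t>0),\qquad h(t)\ge a/(2t)\quad(a\le t\le\alpha/\ell).\tag{5}$$
Put $\bar p_i=p_i\wedge(1-\alpha)$ and $b_m=(1+C_\alpha/\ell)\,\alpha m/(K(K-m))$.

**Corollary 1.** *Let $\mathcal D\in\mathfrak B$.*

*(a) If $|S|=K-m\ge1$, $p_i>0$ for $i\in S$, and $\delta\in(0,1)$, then*
$$w(S;p)\le\frac1{1-\delta}\sum_{i\in S}\frac{b_m+a\log(1/\delta)\,\mathbf 1\{\delta\bar p_i<\alpha/\ell\}}{\bar p_i}.$$

*(b) If $\min_ip_i>\alpha/\ell$, then $\mathcal D(p)=\emptyset$ almost surely.*

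*Proof.* (a) Let $Z=\sum_{i\in S}1/\bar p_i$ and $\rho=Z^{-1}\sum_{i\in S}\bar p_i^{\,-1}\mathbf 1_{(\delta\bar p_i,\bar p_i]}$. Let $\mu$ spread mass $(1-\delta)|S|/Z\le1-\alpha$ uniformly over the permutations of the coordinates of $p$ within $S$. Each coordinate in $S$ gives $[0,t]$ mass
$$\frac{1-\delta}Z\,|\{i\in S:p_i\le t\}|\le\int_0^t\rho .$$
Apply Lemma 3, bound $\int\rho h$ by (5), and divide by the mass of $\mu$.

(b) Apply Lemma 3 with $S=[K]$, $\rho=\mathbf 1_{(\alpha/\ell,1]}$, and a sufficiently small point mass at $p$. The right side is zero. ∎

Let $h_s$ denote $h$ with $K$ replaced by $s$; it is nonincreasing in $s$. The *closed BY procedure* (Xu et al., 2025) rejects the largest initial segment $R$ of the ordered p-values such that
$$\mathrm{FDP}_S(R)\le\sum_{i\in S}h_{|S|}(p_i)\quad\text{for all nonempty }S.\tag{6}$$
UA-BY does not always contain closed BY. No improvement of U-BY can.

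**Proposition 1.** *For all large $K$, no valid procedure contains both U-BY and closed BY at every input.*

The proof is in Appendix A.4.

## 5 Randomization reduces the penalty to $2\log\log K$

Call a procedure *BY-supported* if $w(S;p)=0$ whenever $p_i>\alpha/\ell_{|S|}$ for all $i\in S$. This class includes:

- U-BY;
- RU-eBH and RC-eBH applied to the BY-calibrated e-values;
- closed BY and its stochastic roundings.

Indeed, each of these bounds $w(S;p)$ by a multiple of $\sum_{i\in S}h(p_i)$ or of $\sum_{i\in S}h_{|S|}(p_i)$.

We have $\ell_s\ge\ell/2$ for $s\ge K/2$. So if at least half of the p-values exceed $2\alpha/\ell$, a BY-supported procedure almost surely rejects none of those p-values.

**Theorem 3.**

*(a) UA-BY with calibrator $\varphi_\eta$, where $L^{-1/2}\le\eta\le1/2$, satisfies $\Lambda\le(1+o(1))L/(1-\eta)$. In particular, $\eta=L^{-1/2}$ gives*
$$\Lambda\le(2+o(1))\log\log K.$$

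*(b) Uniformly over $\mathcal D\in\mathfrak B$, we have $\Lambda(\mathcal D)\ge(2-o(1))\log\log K$.*

*(c) For all large $K$, every deterministic member of $\mathfrak B$ and every BY-supported procedure has $\Lambda\ge\ell/4$.*

The proof is in Appendices A.1–A.3. The rate has a simple explanation. BY spends about $\alpha/\ell$ on each logarithmic scale of p-values. On the range that BY covers, the spare budget $\alpha m/K$ therefore matters only when $m\gtrsim K/\ell$. For such $m$, the function $h$ already pays for p-values below about $\alpha/\ell^2$. The spare budget thus needs to cover only $[\alpha/\ell^2,1]$, an interval of logarithmic length about $2\log\ell$.

## 6 Power in a two-groups model

We now compare procedures on the same p-values, without rescaling. Fix $\pi,\gamma\in(0,1)$. Independently across hypotheses, each hypothesis is non-null with probability $\pi$. Its p-value is uniform if it is null and has distribution function $t^\gamma$ otherwise. The *power* is $\mathbb E|\mathcal D\setminus\mathcal N|/(\pi K)$. Implicit constants may depend on $\alpha,\pi,\gamma$.

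**Theorem 4.** *Run UA-BY with $\varphi_{1/2}$, which does not depend on $\pi$ or $\gamma$.*

*(a) Every BY-supported procedure has power $O(\ell^{-\gamma})$.*

*(b) If $\gamma<1/2$, there is $c>0$ such that UA-BY makes at least $cK$ discoveries with probability tending to one. Its power is bounded away from zero.*

*(c) If $\gamma>1/2$, UA-BY has power $\Omega(\ell^{-(2-1/\gamma)}/\log\ell)$. Every member of $\mathfrak B$ has power $O(\ell^{-(2-1/\gamma)})$, and every deterministic member has power $O(\ell^{-\gamma/(1-\gamma)})$.*

In (c), we have $2-1/\gamma<\gamma<\gamma/(1-\gamma)$. So UA-BY gains a power of $\log K$ over both the BY-supported procedures and all deterministic members of $\mathfrak B$, including any symmetric version of Anchored-BY. We do not claim that (b) requires randomization. The proof is in Appendix A.5.

## 7 Conclusion

UA-BY enlarges U-BY wherever an enlargement of BY is possible, and it attains the asymptotically optimal penalty. The gap between $\log\log K$ and $\log K$ measures the advantage of randomization over every deterministic symmetric improvement of BY.

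Validity and containment hold for every $K$. The optimality statements are asymptotic, with slowly vanishing error terms, and we have not measured the gains at moderate $K$. These statements concern expected numbers of discoveries, and the lower bound in Theorem 4(c) comes from large discovery sets that occur with small probability. We do not claim that UA-BY is admissible. The exact minimal penalty for finite $K$ remains open.

## A Omitted proofs

Throughout, $K$ is large. If $|S^c|=m$, then any set $R$ satisfies $|R|\le m+|R|\,\mathrm{FDP}_S(R)$. Hence every procedure satisfies
$$\mathbb E|\mathcal D(p)|\le m+K\,w(S;p).\tag{7}$$

### A.1 Proof of Theorem 3(a)

Fix $\xi\in(0,1/2)$ and put
$$\lambda=\frac{1+\xi}{1-\xi}\cdot\frac L{1-\eta}.$$
Let $\mathcal D'\in\mathfrak B$, let $p_1\le\dots\le p_K$, and set $q=p/\lambda$. Let $T_m$ be the sum of the $K-m$ smallest shares of $\mathcal D'(p)$. Compute $y_i$ and $F_m$ at $q$.

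By Lemma 2, it suffices to show $T_m\le F_m$ for all $m<K$. This gives $\Lambda\le\lambda$, and $\xi$ is arbitrary. All estimates below are uniform in $\mathcal D'$, $p$, $m$ and $\eta$.

Since $T_m\le1$, we may assume $F_m<1$. Then $q_i>a$ for all $i>m$. Let $\omega=\eta\psi(1/\lambda)$. We have $\omega\to\infty$, because $L\le\lambda\le6L$ and $\eta\ge L^{-1/2}$. As $q_i\vee a\le1/\lambda$,
$$\varphi_\eta(q_i)\ge\frac{1-\eta}{L(q_i\vee t_0)}+\omega.\tag{8}$$

If $m\ge\xi K/2$, then (2) and (8) give
$$F_m\ge(K-m)\frac{\alpha m\omega}{K^2}\ge\frac{K-m}K\ge T_m.$$
So assume $m<\xi K/2$.

For $m\le k\le\xi K$, apply Corollary 1(a) to $\mathcal D'$ at $p$, with $S=\{k+1,\dots,K\}$ and $\delta=1/((1-\alpha)\lambda)$. Since $\bar p_i\ge(1-\alpha)p_i$, the indicator there vanishes unless $q_i<\alpha/\ell$. In that case (5) gives $h(q_i)\ge a\lambda/(2p_i)$, while the logarithmic term is $O(a\log\lambda/p_i)$. Hence
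$$T_k\le\sum_{i>k}\Big(\frac{h(q_i)}2+\beta_{k,i}\Big),\qquad
\beta_{k,i}:=\frac{b_k}{(1-\delta)\bar p_i}\le\frac{(1+o(1))\,\alpha k}{(1-\xi)K^2\bar p_i}.\tag{9}$$

Call $i$ *tiny* if $q_i<t_0$. Suppose $i$ is not tiny. From (8) and $1/\bar p_i\le1/p_i+\alpha/(1-\alpha)$, we get $\varphi_\eta(q_i)\ge(1+\xi)/((1-\xi)\bar p_i)$. Therefore
$$\beta_{k,i}\le my_i\quad\text{if $i$ is not tiny and }m\le k\le(1+2/\sqrt\lambda)m.\tag{10}$$

*Case 1: $m\le K\sqrt\lambda/\ell$.* For tiny $i>m$,
$$\beta_{m,i}=O(a\sqrt\lambda/p_i)\le h(q_i)/2 .$$
Together with (9) and (10) for $k=m$, this gives $T_m\le F_m$.

*Case 2: $m>K\sqrt\lambda/\ell$.* Let $m+1,\dots,k$ be the tiny indices above $m$, with $k=m$ if there are none. Each satisfies
$$h(q_i)\ge\frac a{2t_0}=\frac\ell{2K}\ge\frac1m .$$
Since $F_m<1$, we have $k-m<2K/\ell<2m/\sqrt\lambda$. So (9) and (10) apply to this $k$. Every share other than the $m$ largest is at most $1/m$. Thus
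$$T_m\le\frac{k-m}m+T_k\le\sum_{m<i\le k}h(q_i)+\sum_{i>k}\big(h(q_i)+my_i\big)\le F_m.\qquad∎$$

### A.2 Proof of Theorem 3(b)

Let $\mathcal D\in\mathfrak B$ and $\lambda\ge1$ satisfy $\mathbb E|\mathcal D(p/\lambda)|\ge M(p)$ for all $p$. We may assume $\lambda\le3\log\ell$. Put
$$B=\lceil\log\ell\rceil,\quad m=\lceil KB^2/\ell\rceil,\quad\varepsilon=\frac mK,\quad n=B^2m,\quad Z=\frac Kn,\quad\theta=1-\frac1B .$$
Then $\varepsilon Z=B^{-2}$ and $\log Z=(1-o(1))\log\ell$. Let $S=\{m+1,\dots,K\}$ and $s=K-m$, and set
$$c_1=\theta\alpha\varepsilon/Z,\qquad c_2=\alpha\varepsilon,\qquad c_3=\alpha B\varepsilon=\alpha/(BZ).$$
For $z\in[1,Z]$, define two inputs, both zero outside $S$:

- $p^z$ has $n$ coordinates in $S$ equal to $c_1z$, and the others equal to $c_3z$;
- $\tilde p^z$ has all coordinates in $S$ equal to $c_2z$.

*The envelope is at least $K/z$ at both inputs.* At $p^z$, use UA-BY with the calibrator
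$$\varphi=\frac\theta{c_1z}\mathbf 1_{[0,c_1z]}+\frac1{Bc_3z}\mathbf 1_{[0,c_3z]} .$$
The $m+n$ smallest coordinates have $y_i\ge1/(mnz)$, and all coordinates have $y_i\ge1/(nKz)$. The $m$ zeros are always rejected. If $U\le1/z$, Theorem 1(c) shows first that the $m+n$ smallest coordinates are rejected, and then that all are.

At $\tilde p^z$, use $\varphi=\mathbf 1_{[0,c_2z]}/(c_2z)$. Then all $y_i\ge1/(mKz)$, so again everything is rejected when $U\le1/z$.

By (7), the shares of $\mathcal D$ at both $p^z/\lambda$ and $\tilde p^z/\lambda$ satisfy
$$w(S)\ge\frac1z-\varepsilon\ge\frac{1-B^{-2}}z.\tag{11}$$

*These inputs draw on a single budget.* Let $\mu$ be the sum of two mixtures over $z\in[1,Z]$:

- $p^z/\lambda$, with its coordinates in $S$ uniformly permuted, with weight $\dfrac{\theta sc_1}{n\lambda}\,dz$;
- $\tilde p^z/\lambda$, with weight $\dfrac{\theta c_2}\lambda\,dz$.

Both weight densities equal $(1-o(1))\alpha\varepsilon/\lambda$ and are at most $\alpha\varepsilon/\lambda$. So $\mu$ has mass at most $2\alpha/B^2\le1-\alpha$.

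Each coordinate in $S$ has the same density $\rho$ under $\mu$. The values $c_1z/\lambda$ and $c_2z/\lambda$ each contribute density $\theta$, on intervals that are disjoint because $c_1Z<c_2$. The values $c_3z/\lambda$ contribute density at most $\alpha\varepsilon/c_3=1/B$. Thus $\rho\le1$.

Since $\rho$ vanishes below $c_1/\lambda$, (5) gives
$$s\int\rho h\le\frac\alpha\ell\log\frac\lambda{c_1}=O\Big(\frac{\log\ell}\ell\Big)=o(\varepsilon).$$
Lemma 3 and (11) now yield
$$(2-o(1))\frac{\alpha\varepsilon}\lambda\log Z\le(1+o(1))\alpha\varepsilon .$$
Hence $\lambda\ge(2-o(1))\log\ell$. ∎

### A.3 Proof of Theorem 3(c)

Let $p$ have $m=\lceil K^{1/3}\rceil$ zeros, with the remaining coordinates, indexed by $S$, equal to $\alpha/2$. By Theorem 1(c), UA-BY with $\varphi=(2/\alpha)\mathbf 1_{[0,\alpha/2]}$ rejects everything when $U\le2m/K$. So $M(p)\ge2m$.

Let $1\le\lambda<\ell/4$. The coordinates of $p/\lambda$ in $S$ exceed $2\alpha/\ell$, so a BY-supported procedure rejects none of them.

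For $\mathcal D\in\mathfrak B$, Corollary 1(a) with $\delta=1/2$ gives
$$w(S;p/\lambda)=O(\ell m/K)<1/(m+1).$$
Any set that meets $S$ has $\mathrm{FDP}_S\ge1/(m+1)$. So a deterministic $\mathcal D$ also rejects nothing in $S$. In both cases there are at most $m<M(p)$ discoveries. ∎

### A.4 Proof of Proposition 1

Suppose that such a procedure exists. Let $n=\lceil K/5\rceil$. Consider the input with $p_1=0$, $p_2=2.04a$, the next $n$ coordinates equal to $\alpha/\ell$, and the rest equal to 1.

We first check (6) for $R=\{1,2\}$. It is immediate unless $1\notin S$ and $2\in S$, in which case its left side is $1/2$.

- If $S$ contains at least $K/6$ of the $n$ middle coordinates, the right side is at least $1/3+1/6$.
- Otherwise $|S|\le29K/30$. Then $p_2\le2\alpha/(|S|\ell_{|S|})$, so $h_{|S|}(p_2)\ge1/2$.

Hence closed BY rejects the first two hypotheses. U-BY rejects the first $n+2$ when $U\le1/5$. For $S=\{2,\dots,K\}$, the procedure therefore has
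$$w(S;p)\ge\frac45\cdot\frac12+\frac15\Big(1-\frac1{n+2}\Big)=\frac35-o(1).$$
The same holds for every relabeling of $p$. Averaging over relabelings gives a member of $\mathfrak B$ with this bound.

Apply Lemma 3 to it, with $m=1$. Let $\mu$ spread mass $0.04a(K-1)$ uniformly over the permutations of $p$ within $S$, and let $\rho$ be the indicator of
$$(2a,\,2.04a]\ \cup\ ((K-0.04n)a,\,Ka].$$
After dividing by the mass of $\mu$, we obtain
$$w(S;p)\le O(\ell/K)+\frac13+\frac n{K-0.04n}<0.54 .$$
This is a contradiction. ∎

### A.5 Proof of Theorem 4

The non-null density is at least $\gamma$. So, given the p-values, each hypothesis is non-null with probability at least $\pi\gamma$. The power of any procedure is therefore within constant factors of $\mathbb E|\mathcal D|/K$.

The p-values have common distribution function $G$, with $\pi t^\gamma\le G(t)\le t^\gamma$. Their empirical distribution function satisfies $\mathbb P(\|\hat G-G\|_\infty>u)\le2e^{-2Ku^2}$ (Massart, 1990). We may thus restrict to the event $\|\hat G-G\|_\infty\le K^{-1/3}$, whose complement is negligible for all the stated rates. On this event,
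$$P_{(i)}\asymp(i/K)^{1/\gamma}\quad\text{uniformly for }i\ge2K^{2/3}.\tag{12}$$

*Part (a).* Only $O(K\ell^{-\gamma})$ p-values are at most $2\alpha/\ell$, and a BY-supported procedure rejects no others.

*Lower bounds for UA-BY.* Let $k<K$. If $U\le\min_{0\le m\le k}F_m$, then $\Psi(R)\le0<\Psi([K])$ whenever $1\le|R|\le k$. Hence
$$\mathbb P(|\mathcal D|>k\mid P)\ge\min(1,F_0,\dots,F_k).\tag{13}$$
Let $j=\lceil K/\ell\rceil$. By (12), $a<P_{(2j)}\le\alpha/\ell$. For $m\le j$, (2) and (5) give
$$F_m\ge j\,h(P_{(2j)})\gtrsim\ell^{1/\gamma-2}.$$
For $j<m\le K/2$ and $\varepsilon=m/K$, (2) gives
$$F_m\ge\alpha\varepsilon^2\varphi_{1/2}(P_{(2m)}).$$

Suppose $\gamma<1/2$. The first bound tends to infinity. Using the $\psi$ term of $\varphi_{1/2}$, the second bound is
$$\gtrsim\frac{\varepsilon^{2-1/\gamma}}{(1+\log(1/\varepsilon))^2},$$
which tends to infinity as $\varepsilon\to0$. So there is $c>0$ with $F_m\ge1$ for all $m\le cK$, and (13) proves (b).

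Suppose $\gamma>1/2$. For $j<m\le K/2$, (12) gives $P_{(2m)}\ge t_0$. Using the first term of $\varphi_{1/2}$, the second bound is
$$\gtrsim\varepsilon^{2-1/\gamma}/L\ge\ell^{1/\gamma-2}/L .$$
Now (13) with $k=\lfloor K/2\rfloor$ proves the lower bound in (c).

*Upper bounds in (c).* Let $\mathcal D\in\mathfrak B$ and $2K^{2/3}\le m\le j$. Let $S_m$ index the $K-m$ largest p-values. Since $b_m=O(a)$, Corollary 1(a) with $\delta=1/2$ and (12) give
$$w(S_m;P)\lesssim a\sum_{i>m}(i/K)^{-1/\gamma}\lesssim\ell^{-1}(m/K)^{1-1/\gamma}.\tag{14}$$
Taking $m=j$ in (7) gives
$$\mathbb E|\mathcal D|/K\lesssim\ell^{-1}+\ell^{1/\gamma-2}\lesssim\ell^{1/\gamma-2}.$$

Finally, let $\mathcal D$ be deterministic and take $m=\lceil CK\ell^{-\gamma/(1-\gamma)}\rceil$. This is in the allowed range because $\gamma>1/2$. For a large enough constant $C$, (14) gives $\mathrm{FDP}_{S_m}(\mathcal D)\le1/2$. Then $|\mathcal D|\le m+|\mathcal D|/2$, so $|\mathcal D|\le2m$. ∎
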